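# On the Price of Robustness in Multiclass Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial robustness requires no additional samples in binary PAC learning, and a large label set requires no additional samples in standard multiclass learning. This work shows that the two together do have a price, and determines it. For classes with $k$ labels and DS dimension at most $d$, where $d\ge 30$, the worst-case realizable sample complexity of robust learning is $\Theta((d\log k+\log(1/\delta))/\epsilon)$. The lower bound holds for every learner, proper or not, already for Euclidean perturbations in $\mathbb R^4$. We then introduce a combinatorial dimension, the ADS-dimension, and prove that a class over an arbitrary label set is robustly learnable under every perturbation if and only if this dimension is finite. It is equivalent to neither the DS dimension nor the graph dimension.

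## 1 Introduction

Motivated by problems with very many classes, Xu and Liu [1] asked which conditions govern robust multiclass learning. They showed that proper learners can fail even at graph dimension one. As in the binary case [2], one must therefore allow improper learners.

Two special cases are now understood. For binary classes, robust learning has the same sample complexity as standard learning, uniformly over all perturbations [3, 4]. Without perturbations, multiclass learning is governed by the DS dimension [5, 6], and its optimal sample complexity does not depend on the number of labels [7]. Is robustness still free when there are many labels? And which classes remain robustly learnable when there are infinitely many?

Our main result answers the first question up to a constant factor. The table gives the worst-case realizable sample complexity at DS dimension $d$ and fixed confidence.

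| | Standard | Robust |
|---|---|---|
| 2 labels | $\Theta(d/\epsilon)$ | $\Theta(d/\epsilon)$ [3, 4] |
| $k$ labels | $\Theta(d/\epsilon)$ [7] | $\Theta(d\log k/\epsilon)$ (this work, $d\ge30$) |

The upper bound is a short reduction to the binary case. The contribution is the lower bound: a class with $4^n$ labels and bounded DS dimension that needs $\Omega(n/\epsilon)$ examples to be learned robustly. Its labels are values of an $n$-bit distance on a locally tree-like hypergraph. Single bits of this distance encode a hard robust problem. Read as a binary number, however, the distance is monotone along trees, which keeps the DS dimension bounded.

We answer the second question by a shattering condition on the class alone. It also determines the sample complexity at constant accuracy, in the worst case over perturbations, up to polylogarithmic factors.

**Related work.** A factor $\log k$ is necessary for proper learners in standard learning [5, 8], but improper learners avoid it. For robust learning, [9] gives upper bounds through the graph dimension when perturbation sets are finite. The lower bound of [1] uses the adversarial Natarajan dimension, which never exceeds the DS dimension, so it cannot detect a price of robustness. For binary classes and a fixed perturbation, [10] characterizes robust learnability by orientations of a global one-inclusion graph. Our arguments that exchange one example for a conflicting one follow that work. The use of locally tree-like finite complexes in learning theory is due to [6], building on [11]. We use the stronger acyclicity theorem of Otto [12]. To our knowledge, the distance of Section 4 and the dimension of Section 5 are new.

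## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Let $\mathcal H\subset\mathcal Y^{\mathcal X}$ be a nonempty hypothesis class. A *perturbation* $\mathcal U$ assigns a nonempty set $\mathcal U(x)\subset\mathcal X$ to every $x$, and $\mathcal I(x)=\{x\}$ is the identity perturbation.

A classifier $f$ is *robustly correct* on $(x,y)$ if $f$ equals $y$ throughout $\mathcal U(x)$. The risk $R_{\mathcal U}(f;\mathcal D)$ is the probability under $\mathcal D$ that this fails. A distribution or sample is *realizable* if some $h\in\mathcal H$ has risk zero on it.

**Definition 1** (Robust sample complexity). *$m^{re}_{\mathcal H,\mathcal U}(\epsilon,\delta)$ is the least $m$ for which some learner $(\mathcal X\times\mathcal Y)^m\to\mathcal Y^{\mathcal X}$ achieves risk at most $\epsilon$ with probability at least $1-\delta$ on every realizable distribution. The agnostic version $m^{ag}_{\mathcal H,\mathcal U}$ requires risk at most $\inf_{h\in\mathcal H}R_{\mathcal U}(h;\mathcal D)+\epsilon$ on every distribution. Learnability means finiteness for all $\epsilon,\delta\in(0,1)$.*

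Unlike in [1], the output need not belong to $\mathcal H$. As is customary, we suppress measurability conditions in upper bounds. All lower bounds use finitely supported distributions.

**Definition 2** (DS dimension [5]). *A finite nonempty set $P\subset\mathcal Y^S$ is a pseudo-cube if, for every $u\in P$ and $x\in S$, some member of $P$ differs from $u$ exactly at $x$. The dimension $d_{DS}(\mathcal H)$ is the supremum of $|S|$ over finite sets $S$ for which $\mathcal H|_S$ contains a pseudo-cube.*

Fixing some coordinates of a pseudo-cube to values that occur together leaves a pseudo-cube on the other coordinates. By induction, $|P|\ge2^{|S|}$.

The Natarajan dimension $d_N$ is defined in the same way, with products of two-element sets in place of pseudo-cubes. The graph dimension $d_G$ is the supremum of $|S|$ such that, for some $f$, the sets $\{x\in S:h(x)=f(x)\}$, $h\in\mathcal H$, include all subsets of $S$. With $k\ge2$ labels, [13] gives

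$$d_G=O(d_N\log k)=O(d_{DS}\log k).\tag{1}$$

**Theorem 1** ([7]). *Every class satisfies $m^{re}_{\mathcal H,\mathcal I}(\epsilon,\delta)=O((d_{DS}(\mathcal H)+\log(1/\delta))/\epsilon)$.*

**Theorem 2** ([3, 4]). *Every binary class and every perturbation satisfy $m^{re}_{\mathcal H,\mathcal U}(\epsilon,\delta)=O((\mathrm{VC}(\mathcal H)+\log(1/\delta))/\epsilon)$.*

Two distinct vertices of a hypergraph are *adjacent* if they lie in a common hyperedge. The hypergraph is *$N$-acyclic* if every clique of size at most $N$ lies in a hyperedge and every cycle of length between $4$ and $N$ has a chord. A finite hypergraph that is $N$-acyclic for all $N$ has a *join tree* [14]. This is a tree whose nodes are the hyperedges, in which the nodes containing any given vertex form a subtree.

**Theorem 3** ([12]). *For every $N$ and every finite hypergraph $G$, there are a finite $N$-acyclic hypergraph $\hat G$ and a map $\pi$ from its vertices onto those of $G$ with the following properties. Each hyperedge is mapped bijectively onto a hyperedge. If $\pi(\hat e)=e$ and $e'$ is a hyperedge of $G$, then some hyperedge $\hat e'$ satisfies $\pi(\hat e')=e'$ and $\pi(\hat e\cap\hat e')=e\cap e'$.*

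## 3 Graph dimension and upper bounds for robust multiclass learning

**Theorem 4.** *Every class and every perturbation satisfy*
$$m^{re}_{\mathcal H,\mathcal U}(\epsilon,\delta)=O\left(\frac{d_G(\mathcal H)+\log(1/\delta)}{\epsilon}\right).$$

*Proof.* On $\mathcal X\times\mathcal Y\times\{0,1\}$, define $\bar h(x,y,c)=\mathbb 1(h(x)=y)$. The points of a shattered set have distinct first coordinates, so this binary class has VC-dimension at most $d_G(\mathcal H)$. Let

$$\bar{\mathcal U}(x,y,1)=\mathcal U(x)\times\{y\}\times\{1\},\qquad \bar{\mathcal U}(x,y,0)=\mathcal U(x)\times(\mathcal Y\setminus\{y\})\times\{1\}.$$

Replace each example $(x,y)$ by $((x,y,c),c)$, where $c$ is an independent fair bit. The resulting distribution is realizable, so Theorem 2 yields a classifier $\bar f$ of risk at most $\epsilon/2$.

Let $f(z)$ be the unique $y$ with $\bar f(z,y,1)=1$ when there is one, and arbitrary otherwise. If $\bar f$ is robustly correct on both versions of $(x,y)$, then $f$ is robustly correct on $(x,y)$. Hence $f$ has risk at most $\epsilon$. $\square$

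## 4 Matching lower bounds for robust multiclass learning

**Theorem 5.** *Let $\mathcal X=\mathbb R^4$, and let $\mathcal U(x)$ be the closed $\ell_p$ ball of any fixed positive radius around $x$, where $1<p<\infty$. For all $d\ge30$ and $k\ge4$, there is a class $\mathcal H\subset[k]^{\mathcal X}$ with $d_{DS}(\mathcal H)\le d$ such that, for all $\epsilon,\delta\le1/16$,*
$$m^{re}_{\mathcal H,\mathcal U}(\epsilon,\delta)\ge\max\left\{\frac{\lfloor d/30\rfloor\lfloor\log_4k\rfloor}{32\epsilon},\ \frac{\ln(1/(2\delta))}{4\epsilon}\right\}.$$

Together with Theorem 4 and (1), this gives the optimal rate.

**Corollary 1.** *In the same range of parameters, the worst case of $m^{re}_{\mathcal H,\mathcal U}(\epsilon,\delta)$ over perturbations and over classes with $k$ labels and DS dimension at most $d$ is*
$$\Theta\left(\frac{d\log k+\log(1/\delta)}{\epsilon}\right).$$
*The same holds with the Natarajan dimension in place of the DS dimension.*

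By Theorem 1, the classes in Theorem 5 are learnable without the factor $\log k$ when the perturbation is removed. The rest of this section proves Theorem 5.

### 4.1 A lexicographic distance

Consider a set with $n$ equivalence relations $\sim_1,\dots,\sim_n$. For $A=\{i_1<\dots<i_r\}\subset[n]$, an *$A$-chain* from $\omega$ to $t$ is a sequence
$$\omega=g_0\sim_{i_1}g_1\sim_{i_2}\cdots\sim_{i_r}g_r=t,$$
in which repetitions are allowed.

**Definition 3.** *Define $\rho(\omega,t)\in\{0,1\}^n$ one bit at a time. Set $\rho_i(\omega,t)=0$ if there is an $A$-chain from $\omega$ to $t$ for*
$$A=\{j<i:\rho_j(\omega,t)=1\}\cup\{i\},$$
*and set $\rho_i(\omega,t)=1$ otherwise. Values of $\rho$ are ordered lexicographically, with the first bit most significant.*

A chain may stay at $\omega$ until its last step, so

$$\omega\sim_i t\quad\Longrightarrow\quad\rho_i(\omega,t)=0.\tag{2}$$

A *tree system* is a finite tree with $n$ equivalence relations on its nodes, all of whose classes are connected. We write $[\omega,t]$ for the path from $\omega$ to $t$.

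**Lemma 1.** *In a tree system, the following walk computes $\rho(\omega,t)$. Place a pointer at $\omega$. At stage $i=1,\dots,n$, if the pointer is $\sim_i$-equivalent to $t$, write $0$ and stay. Otherwise, write $1$ and move to the last node of $[\omega,t]$ in the pointer's $\sim_i$-class.*

*Proof.* Since classes are connected, nearest-point projection onto $[\omega,t]$ preserves each relation. Chains from $\omega$ to $t$ may therefore be taken on this path, where classes are intervals.

By induction, before stage $i$ the nodes of the path reachable by a $\{j<i:\rho_j=1\}$-chain are exactly those from $\omega$ to the pointer. One of them is $\sim_i$-equivalent to $t$ if and only if the pointer is. $\square$

The next lemma is the reason for Definition 3.

**Lemma 2** (Monotonicity). *In a tree system, suppose that $v$ lies on both $[\omega,t]$ and $[\omega',t]$. If $\rho(\omega,v)\le\rho(\omega',v)$, then $\rho(\omega,t)\le\rho(\omega',t)$.*

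*Proof.* Say that $\omega$ *passes at stage $i$* if $i$ is the first index with $\rho_i(\omega,v)=0$ and $v\not\sim_i t$.

Until $\omega$ passes, its walks to $v$ and to $t$ make the same moves and write the same bits. Indeed, if the pointer is not equivalent to $v$, its class ends before $v$, so both walks write $1$ and move to the same node. If it is equivalent to $v$, and $v$ is equivalent to $t$, both write $0$. At the passing stage, the walk to $t$ writes $1$ and moves to the last node of $[v,t]$ in the class of $v$. This node does not depend on $\omega$.

Let $c$ be the first index at which $\rho(\omega,v)$ and $\rho(\omega',v)$ differ, with $c=n+1$ if they are equal. If $\omega$ passes before stage $c$, then $\omega'$ passes at the same stage, and $\rho(\omega,t)=\rho(\omega',t)$.

Otherwise, the two walks to $t$ write the same first $c-1$ bits, and we may assume $c\le n$. Then $\rho_c(\omega,v)=0$ and $\rho_c(\omega',v)=1$. So at stage $c$, the walk from $\omega'$ writes $1$ and stays before $v$. If $v\sim_c t$, the walk from $\omega$ writes $0$, and we are done.

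If $v\not\sim_c t$, the walk from $\omega$ writes $1$ and enters $[v,t]$. Its pointer now lies between the pointer of $\omega'$ and $t$. This order persists as long as the two walks write equal bits. Whenever the rear pointer is equivalent to $t$, so is the front pointer. Hence, at the first unequal bit, if there is one, the walk from $\omega$ writes $0$. $\square$

### 4.2 Construction of the class

Fix $n\ge1$, and put
$$q=4^{31n}+62,\qquad M=n(q+n2^nq^2).$$
Apply Theorem 3 with $N=2M$ to the hypergraph on $[n]\times\{0,1\}$ whose hyperedges are the graphs of functions $[n]\to\{0,1\}$. We obtain a $2M$-acyclic hypergraph with vertex set $V_1\sqcup\dots\sqcup V_n$ and a finite set $\Omega$ of hyperedges such that:

- every $\omega\in\Omega$ has exactly one vertex $\omega_i$ in each $V_i$;
- for every $\omega$ and $i$, some other hyperedge differs from $\omega$ only in $V_i$.

We discard vertices that lie in no hyperedge. Define $\omega\sim_i\omega'$ when $\omega_i=\omega_i'$, which defines $\rho$ on $\Omega$. On small sets, this distance can be computed in a tree.

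**Lemma 3.** *For every $Q\subset\Omega$ with $|Q|\le q$, there is a set $W$ of at most $M$ vertices, containing every member of $Q$, with the following property. The nonempty traces $\omega\cap W$, $\omega\in\Omega$, have a join tree. Declare two nodes $\sim_i$-equivalent if they are equal or share a vertex of $V_i$. In the resulting tree system, $\rho$ takes the same values on $Q\times Q$ as in $\Omega$.*

The proof is in the Appendix. We call this tree system the *tree of $Q$*.

**Lemma 4.** *For distinct $a,b\in V_i$, there is a hyperedge $t^{ab}$ that contains $a$ and the second vertex of every induced path from $a$ to $b$ with at most $M$ vertices.*

*Proof.* Suppose that two such second vertices $v\ne v'$ are not adjacent. After deleting $a$, the two paths form a connected set of fewer than $2M$ vertices, in which only $v$ and $v'$ are adjacent to $a$. A shortest path from $v$ to $v'$ within this set, together with $a$, is a chordless cycle of length between $4$ and $2M$. This is impossible.

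So the second vertices and $a$ form a clique. It has at most $n$ vertices and therefore lies in a hyperedge. $\square$

We fix one choice of each $t^{ab}$, and call $t^{ab}$ and $t^{ba}$ the *gates* of the pair.

**Lemma 5.** *Let $a,b\in V_i$ be distinct, and let $Q\subset\Omega$ contain their gates, with $|Q|\le q$. The tree of $Q$ has two disjoint subtrees such that every $\omega\in Q$ with $\rho_i(\omega,t^{ab})=0$ lies in the first, and every $\omega\in Q$ with $\rho_i(\omega,t^{ba})=0$ lies in the second.*

*Proof.* Let $C_a$ be the component of $a$ in the graph induced on $W\setminus(t^{ab}\setminus\{a\})$, and define $C_b$ symmetrically. Since $C_a$ is connected, the nodes meeting it form a subtree. The same holds for $C_b$.

Suppose that a node meets both. Then $C_a\cup C_b$ is connected, so it contains an induced path from $a$ to $b$. The second vertex of this path belongs to $t^{ab}\setminus\{a\}$. It is therefore outside $C_a$, and so in $C_b$. Since $a\notin t^{ba}$, it follows that $a\in C_b$. But then $C_b$ contains an induced path from $b$ to $a$, whose second vertex belongs to $t^{ba}\setminus\{b\}$. This is a contradiction, so the subtrees are disjoint.

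Now suppose $\rho_i(\omega,t^{ab})=0$, and follow the walk of Lemma 1. At stage $i$ the pointer contains $a$. If it has not moved, then $a\in\omega$. Otherwise, each earlier move joins two nodes that share a vertex outside $t^{ab}$. These shared vertices, followed by $a$, form a path that starts in $\omega$ and avoids $t^{ab}\setminus\{a\}$. In both cases $\omega$ meets $C_a$. The argument for $b$ is symmetric. $\square$

For each $i$, group the hyperedges that agree outside $V_i$, and let $s_i$ permute each group cyclically. Every group has at least two members, so $(s_i\omega)_i\ne\omega_i$.

Choose signs $\chi(a)\in\{+,-\}$ for the vertices so that at least half of all pairs $(\omega,i)$ satisfy
$$\chi(\omega_i)\ne\chi((s_i\omega)_i).$$
Independent random signs achieve one half in expectation, so such a choice exists. Call these pairs *good*.

Let $Z$ consist of all pairs $(a,b)$ of vertices in a common $V_i$ with $\chi(a)=+$ and $\chi(b)=-$. For $\omega\in\Omega$ and such a pair, define

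$$h_\omega(a,b)=\begin{cases}+,&\rho_i(\omega,t^{ab})=0,\\ -,&\rho_i(\omega,t^{ba})=0,\\ \big(\rho(\omega,t^{ab}),\rho(\omega,t^{ba})\big),&\text{otherwise.}\end{cases}$$

The first two cases are exclusive by Lemma 5, applied to $Q=\{\omega,t^{ab},t^{ba}\}$. We call labels of the third kind *distance labels*. The class $\mathcal H_n=\{h_\omega:\omega\in\Omega\}$ uses at most $2+(2^n-1)^2\le4^n$ labels. By (2),

$$a\in\omega\ \Longrightarrow\ h_\omega(a,b)=+,\qquad b\in\omega\ \Longrightarrow\ h_\omega(a,b)=-.\tag{3}$$

### 4.3 The class has bounded DS dimension

**Lemma 6.** $d_{DS}(\mathcal H_n)\le30$.

*Proof.* Suppose that $\mathcal H_n$ contains a pseudo-cube on a set $S$ of $31$ points. Choose one hyperedge for each of its patterns, and call the resulting set $P$. Let $Q$ consist of $P$ and the gates of the points of $S$. Then $|Q|\le q$, and we work in the tree of $Q$.

*Step 1: divide $P$ into parts.* The smallest subtree containing these gates has at most $62$ gates and at most $60$ branching nodes. Cutting it at those nodes gives at most $121$ paths. Assign each $\omega\in P$ to a path containing the node of the subtree nearest to $\omega$. This divides $P$ into at most $121$ parts.

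Consider the part belonging to a path with endpoints $u$ and $v$. After the edges of that path are removed, each gate lies on the side of $u$ or on the side of $v$. If the gate $t$ is on the side of $u$, then $u\in[\omega,t]$ for every $\omega$ in the part. By Lemma 2, on this part $\rho(\omega,t)$ is a nondecreasing function of $\rho(\omega,u)$. The same holds on the side of $v$.

*Step 2: four points determine the distance labels.* Fix $\omega$ in this part, and let $S_\omega\subset S$ be the set of points where $h_\omega$ has a distance label.

For each gate $t$ of a point of $S_\omega$, consider the condition $\rho(\omega',t)=\rho(\omega,t)$ on members $\omega'$ of the part. By Step 1, it says that either $\rho(\omega',u)$ or $\rho(\omega',v)$ lies in a certain interval. A finite intersection of intervals is the intersection of at most two of them. So at most two conditions on each side imply all the others.

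Hence there is a set $I_\omega\subset S$ of at most four points such that every member of the part that agrees with $h_\omega$ on $I_\omega$ also agrees with it on $S_\omega$. Enlarge $I_\omega$ to exactly four points.

*Step 3: count the patterns.* Let the *type* of $\omega$ consist of its part, the set $I_\omega$, and the restriction $h_\omega|_{I_\omega}$. Applying Step 2 in both directions shows that members of one type have the same set $S_\omega$ and the same labels on it. On the remaining points they take values in $\{+,-\}$.

No two points receive all four sign patterns. Otherwise, by Lemma 5, each of two disjoint subtrees would meet both members of another disjoint pair of subtrees. Both would then contain the path joining that pair, which is impossible. By Sauer's lemma, each type has at most $32$ members.

For a fixed four-point set $I$, every restriction to $I$ that occurs in $P$ occurs at least $2^{27}$ times. So there are at most $|P|/2^{27}$ such restrictions, and
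$$|P|\le121\binom{31}{4}\cdot32\cdot\frac{|P|}{2^{27}}=\frac{121{,}832{,}480}{134{,}217{,}728}\,|P|<|P|.$$
This is a contradiction. $\square$

### 4.4 The class is hard to learn robustly

*Proof of Theorem 5.* Let $n=\lfloor\log_4k\rfloor$. After scaling, we may assume that the radius is $2^{1/p}/2$.

*Embedding.* We use the classical Lenz configuration of two orthogonal circles. Choose widely separated points $c_1,\dots,c_n\in\mathbb R^4$, and distinct $\ell_p$ unit vectors $u_a\in\mathbb R^2$ for the vertices. For $a\in V_i$, put
$$x_a=\begin{cases}c_i+(u_a,0),&\chi(a)=+,\\ c_i+(0,u_a),&\chi(a)=-.\end{cases}$$

For $(a,b)\in Z$, the centers $x_a$ and $x_b$ are at distance $2^{1/p}$. By strict convexity, $\mathcal U(x_a)$ and $\mathcal U(x_b)$ meet only at the midpoint. These midpoints are distinct, so none of them lies in a third ball. Identify $(a,b)$ with its midpoint.

Every other point of $\mathbb R^4$ lies in balls of at most one sign. Let all hypotheses give it that sign, or $+$ if it lies in no ball. This does not change the DS dimension. By (3), $h_\omega$ is robustly correct on $(x_a,\chi(a))$ whenever $a\in\omega$.

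*Taking a product.* Place $c=\lfloor d/30\rfloor$ copies of this configuration far apart, and let $\mathcal H$ choose a hypothesis independently on each copy, using the same labels. Given a pseudo-cube of $\mathcal H$, fixing its coordinates outside one copy leaves a pseudo-cube of that copy. Hence $d_{DS}(\mathcal H)\le30c\le d$.

Put $K=cn$. Each $\omega\in\Omega^c$ now has $K$ vertices, and hence $K$ labeled examples $e_1(\omega),\dots,e_K(\omega)$. For each $j\in[K]$, the permutation $s_j$ changes only the $j$th example. At least half of the pairs $(\omega,j)$ are good. For a good pair, no classifier is robustly correct on both $e_j(\omega)$ and $e_j(s_j\omega)$.

*The first bound.* Choose $x_0$ far from all the balls. Let $\mathcal D_\omega$ give mass $16\epsilon/K$ to each $e_j(\omega)$, and the remaining mass to $(x_0,+)$. This distribution is realizable.

Consider a learner using $m\le K/(32\epsilon)$ examples. Each $e_j(\omega)$ is absent from the sample with probability at least $1/2$. Let $\beta(\omega,j)$ be the probability that it is absent and the output is not robustly correct on it.

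A sample omitting the $j$th example has the same probability under $\mathcal D_\omega$ and $\mathcal D_{s_j\omega}$. Thus, for every good pair,
$$\beta(\omega,j)+\beta(s_j\omega,j)\ge\tfrac12.$$
Since each $s_j$ is a permutation, the average of $\beta$ over all pairs is at least $1/8$.

For some $\omega$, therefore, the fraction $\Phi$ of its $K$ examples on which the output is not robustly correct has expectation at least $1/8$. Since $\Phi\le1$, we get $\mathbb P(\Phi>1/16)\ge1/15>\delta$. On this event the risk exceeds $\epsilon$.

*The second bound.* Fix a good pair $(\omega,j)$. Consider the two distributions that give mass $2\epsilon$ to $e_j(\omega)$ and to $e_j(s_j\omega)$ respectively, and the remaining mass to $(x_0,+)$. On one of them the learner fails with probability at least $(1-2\epsilon)^m/2\ge e^{-4\epsilon m}/2$. This must be at most $\delta$. $\square$

**Remark.** The proof applies unchanged to randomized learners. It also covers $p\in\{1,\infty\}$ if the ambient dimension may depend on $k$.

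- For $p=\infty$, give opposite-sign vertices of $V_i$ distance $2$ and equal-sign vertices distance $3$. Embed this finite metric isometrically and use radius $1$.
- For $p=1$, represent $a$ by the indicator vector of the pairs containing it, padded with private coordinates to a common weight $L\ge2$. Use radius $L-1$.

In both cases, balls of equal sign are disjoint. Every point of $\mathcal U(x_a)\cap\mathcal U(x_b)$ can then be treated as a copy of $(a,b)$.

## 5 ADS-dimension and robust learnability under all perturbations

We now allow $\mathcal Y$ to be arbitrary. A *block* is a finite subset of $\mathcal X\times\mathcal Y$. Two blocks *clash* if they give different labels to some point.

**Definition 4** (Adversarial DS dimension). *An adversarial pseudo-cube of rank $m$ for $\mathcal H$ consists of a finite nonempty set $\Sigma$, permutations $s_1,\dots,s_m$ of $\Sigma$, and blocks $B_1(\sigma),\dots,B_m(\sigma)$ for $\sigma\in\Sigma$, each using at most $m$ labels. For all $\sigma$ and $i$, we require that:*

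1. *some $h\in\mathcal H$ agrees with all of $B_1(\sigma),\dots,B_m(\sigma)$;*
2. *$B_j(s_i\sigma)=B_j(\sigma)$ for $j\ne i$;*
3. *$B_i(s_i\sigma)$ clashes with $B_i(\sigma)$.*

*The ADS-dimension $d_A(\mathcal H)$ is the supremum of the possible ranks.*

Restricting blocks to single examples gives exactly the DS dimension. With larger blocks, the point at which a clash occurs may vary with $\sigma$.

**Theorem 6.** *Let $\mathcal X$ be infinite. The following are equivalent:*

1. *$d_A(\mathcal H)<\infty$.*
2. *$\mathcal H$ is robustly learnable under every perturbation in the agnostic setting.*
3. *$\mathcal H$ is robustly learnable under every perturbation in the realizable setting.*

*If $2\le D=d_A(\mathcal H)<\infty$, then uniformly over $\mathcal U$,*
$$m^{re}_{\mathcal H,\mathcal U}(\epsilon,\delta)=\tilde O\left(\frac{D+\log(1/\delta)}{\epsilon}\right),\qquad m^{ag}_{\mathcal H,\mathcal U}(\epsilon,\delta)=\tilde O\left(\frac{D+\log(1/\delta)}{\epsilon^2}\right).$$
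*Moreover, some perturbation satisfies $m^{re}_{\mathcal H,\mathcal U}(1/4,1/4)=\Omega(D/\log^2D)$. The hidden logarithmic factors do not depend on $\mathcal Y$.*

The proof uses two lemmas. A *weak rule of size $r$* maps sequences of at most $r$ examples to classifiers. We require that, for every finitely supported realizable distribution, some sequence from its support is mapped to a classifier of risk at most $1/4$.

The first lemma is the standard boosting argument for sample compression [2, 15], and is proved in the Appendix.

**Lemma 7.** *Given a weak rule of size $r$, a realizable sample of size $N\ge2$, and an integer $\ell\ge9\ln N$, there are $\ell$ sequences of at most $r$ examples from the sample such that the plurality vote of their classifiers is robustly correct on the whole sample.*

**Lemma 8.** *If $m\ge9$ and $\mathcal H$ has no adversarial pseudo-cube of rank $m$, then under every perturbation it has a weak rule of size $O(m\log m)$.*

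*Proof.* Put $b=\lceil4\ln m\rceil\le m$. A *batch* is a sequence of $b$ examples. Two examples *conflict* if their labels differ and their perturbation sets intersect.

Consider the $m$-tuples of batches whose union is realizable. Join two such tuples by an *$i$-edge* if they agree outside position $i$ and their $i$th batches contain conflicting examples. We claim that each tuple $T$ can be given an index $\iota(T)\in[m]$ so that no $i$-edge has index $i$ at both ends.

By compactness, it suffices to treat a finite family of tuples. For each conflicting pair of examples in this family, choose a point common to their perturbation sets. Let $F$ be the finite set of chosen points. Associate with each batch the block
$$\{(z,y):(x,y)\text{ is in the batch},\ z\in\mathcal U(x)\cap F\}.$$
It uses at most $m$ labels, and the $i$th blocks at the ends of an $i$-edge clash.

Consider nonnegative weights $w(T)$ on tuples and $\lambda(e)$ on edges satisfying
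$$\sum_Tw(T)=1,\qquad\sum_{i\text{-edges }e\text{ at }T}\lambda(e)=w(T)\quad\text{for all }T,i.$$
If a solution existed, there would be a rational one, which we could scale to integers. Taking $w(T)$ copies of each tuple and matching them according to $\lambda$ would give permutations $s_1,\dots,s_m$. These would form an adversarial pseudo-cube of rank $m$. So the system has no solution.

By Farkas' lemma, there are real numbers $\varphi(T,i)$ such that
$$\sum_i\varphi(T,i)>0\ \text{ for every }T,\qquad\varphi(T,i)+\varphi(T',i)\le0\ \text{ on every }i\text{-edge }TT'.$$
Choosing $\iota(T)$ with $\varphi(T,\iota(T))>0$ proves the claim.

Now fix $i$ and the batches outside position $i$. Consider all batches that complete them to a realizable tuple of index $i$. No two examples in these batches conflict, so a single classifier is robustly correct on all of them. Let the rule output such a classifier. Its input has $(m-1)b$ examples, and we encode $i$ by appending $i$ further examples.

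Draw $m$ independent batches from a finitely supported realizable distribution. Some index $i$ occurs with probability at least $1/m$. Suppose every classifier obtained for this $i$ had risk greater than $1/4$. Then the probability of being robustly correct on the independent $i$th batch would be at most $(3/4)^b<1/m$, a contradiction. $\square$

*Proof of Theorem 6.* Suppose $D<\infty$, and take $m=\max\{9,D+1\}$. By Lemmas 7 and 8, every realizable sample of size $N$ is robustly fitted by a classifier reconstructed from $s=O(m\log m\log N)$ of its examples.

Put $\alpha=(s\log N+\log(1/\delta))/N$. The compression bounds for bounded losses [15] say that, with probability at least $1-\delta$, a classifier reconstructed in this way has risk $O(\alpha)$ if its empirical risk is zero. In general, its risk is within $O(\sqrt\alpha)$ of its empirical risk. The first statement gives the realizable bound. Applying the scheme to a largest realizable subsample gives empirical risk no greater than that of any $h\in\mathcal H$, so the second statement and Hoeffding's inequality give the agnostic bound. Thus (1) implies (2), and (2) clearly implies (3).

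For the converse, choose $\mathcal U^*$ so that every finite nonempty subset of $\mathcal X$ is a perturbation set. This is possible because $\mathcal X$ is infinite. Suppose $r=m^{re}_{\mathcal H,\mathcal U^*}(1/4,1/4)<\infty$. The corresponding learner is a weak rule of size $r$.

Take an adversarial pseudo-cube of rank $m\ge2$. Represent each block by a fixed list of at most $m$ examples, one per label, whose perturbation sets are the sets of points carrying those labels. Each $\sigma$ then gives a realizable sample of size at most $m^2$.

Put $\ell=\lceil18\ln m\rceil$. By Lemma 7, this sample is fitted by a vote described by at most $r\ell$ positions in its lists. There are at most $(m^2+1)^{r\ell}$ such descriptions.

Fix a description, and let $f_\sigma$ be the resulting vote, with a default classifier if a position does not exist. It depends on at most $r\ell$ of the blocks. For a set $J$ of the other block indices, let $A_J$ be the set of $\sigma$ for which $f_\sigma$ agrees with $B_j(\sigma)$ for every $j\in J$.

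If $i\notin J$ is another unused index, then $s_i$ preserves $f_\sigma$ and maps $A_{J\cup\{i\}}$ injectively into $A_J\setminus A_{J\cup\{i\}}$. Hence $|A_{J\cup\{i\}}|\le|A_J|/2$. One description therefore fits at most a $2^{-(m-r\ell)}$ fraction of $\Sigma$, and so
$$2^{m-r\ell}\le(m^2+1)^{r\ell}.$$
This gives $m=O(r\log^2m)$. It follows that (3) implies (1), and the stated lower bound holds. $\square$

## 6 ADS-dimension is not equivalent to the DS or graph dimension

**Theorem 7.** *There is a class with $d_{DS}\le31$ and $d_A=\infty$. There is also a class with $d_A\le1$ and $d_G=\infty$.*

*Proof.* Embed $\mathcal H_1,\mathcal H_2,\dots$ in disjoint regions of $\mathbb R^4$ as in Section 4.4, so that each hypothesis equals $+$ outside its region, and take their union. In any pseudo-cube, fix the first coordinate to a value other than $+$. The remaining pseudo-cube comes from a single $\mathcal H_n$, so $d_{DS}\le31$. By the lower bound of Section 4.4, the union is not robustly learnable. Theorem 6 gives $d_A=\infty$.

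For the second statement, use the class of [8] on an infinite domain. For each finite set $A$, let $h_A(x)=A$ if $x\in A$, and $h_A(x)=*$ otherwise. The constant function $*$ witnesses $d_G=\infty$.

Suppose this class has an adversarial pseudo-cube of rank at least two. Since first blocks clash, some $B_1(\sigma)$ contains a label other than $*$, and this label determines the hypothesis. That hypothesis must then agree with both $B_2(\sigma)$ and $B_2(s_2\sigma)$, which is impossible. $\square$

## 7 Conclusion

In the realizable setting, robustness multiplies the dimension term in the worst-case sample complexity of multiclass learning by $\Theta(\log k)$. Improper learners cannot remove this factor, even against Euclidean perturbations in four dimensions. For arbitrary label sets, the ADS-dimension identifies the classes that are learnable under every perturbation. We have not determined the dependence on $k$ at DS dimension below $30$ or the exact agnostic rate, and we do not know whether the logarithmic factors in Theorem 6 are necessary.

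## A Appendix

*Proof of Lemma 3.* For each $\omega,t\in Q$ and $A\subset[n]$, choose one $A$-chain from $\omega$ to $t$ in $\Omega$ if one exists. Let $W$ be the union of the members of $Q$ and of all chosen chains. Then $|W|\le M$.

The adjacency graph of the traces is the graph induced on $W$. By $2M$-acyclicity, each of its cliques lies in a trace and each of its cycles of length at least four has a chord. So the traces have a join tree. Each trace has at most one vertex in each $V_i$, so the stated relations are equivalence relations with connected classes.

Every chosen chain is a chain in the tree system. Conversely, fix for each trace a hyperedge containing it. Members of $Q$ have $n$ vertices, so they are assigned to themselves. This assignment turns each chain in the tree system into a chain in $\Omega$.

Thus an $A$-chain between two members of $Q$ exists in one structure exactly when it exists in the other. The values of $\rho$ therefore agree. $\square$

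*Proof of Lemma 7.* For every distribution on the sample, some sequence gives a classifier of risk at most $1/4$. By the minimax theorem, there is a distribution on sequences under which each example is classified robustly with probability at least $3/4$.

Draw $\ell$ sequences independently from it. By Hoeffding's inequality, the probability that at most half of their classifiers are robustly correct on a given example is at most $e^{-\ell/8}<1/N$. So for some draw, every example has a strict majority of robustly correct classifiers. Their plurality vote is robustly correct on the whole sample. $\square$
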